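\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\begin{document}

\title{Effect of unknown noise on the minimax estimation of the drift of sampled continuous time AR(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous time AR(1) process has drift in $[a,b]$ and unknown L\'evy noise of finite variance. It is sampled at times that are independent of the process and at least $\delta$ apart. We minimize the largest asymptotic relative variance over all such sampling schemes and all estimators of the drift. Let $L=\log(b/a)$ and $d=\max(1,b\delta)$. If jumps may carry up to a fixed fraction $\rho\in(0,1)$ of the noise variance, the minimum is equivalent to $2L/\log\log L+(e^{2d}-1)/d^2$ as $L\to\infty$. For $\rho=1$ we obtain the same order, with bounds $2$ and $6.18$ on the first constant. In contrast, the minimum stays bounded for Brownian noise and fixed $b\delta$, while the moment estimator of Srivastava and Li incurs at least $4L^2/\pi^2$ under every renewal scheme.
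\end{abstract}

\section{Introduction}

A sampling plan for a continuous time process often has to be fixed before its time scale or its noise distribution is known. The basic model for this problem is the continuous time AR(1), or Ornstein-Uhlenbeck (OU), process. It is the stationary solution of
\begin{equation}\label{model}
dX_t=-\alpha X_t\,dt+dZ_t,
\end{equation}
where $\alpha>0$ is the drift and $Z$ is a centred L\'evy process with L\'evy measure $\nu$ and $E[Z_1^2]=\sigma^2\in(0,\infty)$. The variance of $X_t$ is $\eta=\sigma^2/(2\alpha)$. The samples $Y_k=X_{t_k}$, with spacings $\Delta_k=t_k-t_{k-1}$, satisfy
\begin{equation}\label{ar}
Y_k=e^{-\alpha\Delta_k}Y_{k-1}+\varepsilon_k .
\end{equation}
Given the times, $\varepsilon_k$ is independent of the past and has variance $\eta(1-e^{-2\alpha\Delta_k})$.

\citet{SL} proposed a distribution free moment estimator of $\alpha$ for renewal sampling. For exponential spacings, with and without a minimum separation $\delta$, they optimized the sampling rate, and they suggested a minimax choice when the drift is known to lie in an interval. They left the best spacing law open. We ask how small the largest relative variance over an interval $[a,b]$ can be when both the scheme and the estimator are free, and the noise distribution is unknown.

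For Brownian noise, the effect of random spacings was analyzed by \citet{AM}, and optimal designs by \citet{KS} and \citet{ZB}. For L\'evy noise, \citet{Mai} obtained efficient estimators from continuous and high frequency records. \citet{BFS} proved asymptotic normality of a Whittle estimator under a given renewal scheme. In exponential regression with independent errors, \citet{BD} used designs spread evenly on the logarithmic scale, which lose a factor of order at most $L=\log(b/a)$. We know of no earlier lower bound for (\ref{model}) that covers all schemes and reflects the cost of unknown noise.

We show that this cost is unbounded, however small the permitted jump component is. Its order is $L/\log\log L$, which is below the order $L$ suggested by regression. When the Brownian share of the variance is bounded away from zero, we also find the exact constant and the exact additional cost of the minimum separation. Throughout, the sampling times are independent of the process, and the sample size tends to infinity before $L$ does.

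Several tools are borrowed. Exchanging Brownian variance for small jumps, with no change in the characteristic exponent at low frequencies, is the device used by \citet{JR} for volatility estimation. Moment matching with Hermite expansions appears in \citet{CL}. Empirical characteristic functions were applied to the stationary law of OU processes by \citet{JMV}, and to L\'evy increments by \citet{AJ}.

\section{Estimation of the drift parameter}\label{s2}

For $0\le\rho\le1$, let $\mathcal M_\rho$ consist of the laws $P$ of (\ref{model}) with $\alpha\in[a,b]$ and $\int y^2\nu(dy)\le\rho\sigma^2$. Thus $\mathcal M_0$ is the Gaussian model, and $\mathcal M_1$ allows every noise of finite variance. A \emph{scheme} specifies, for each $n$, the law of recorded times $t_0<\dots<t_n$, independent of $X$, with all $\Delta_k\ge\delta\ge0$. The spacings may be dependent and may change with $n$. In a \emph{renewal scheme} they are independent with a fixed common law, whose Laplace transform is $g(\alpha)=E[e^{-\alpha\Delta}]$.

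Define the risk of an estimator, and the minimax risk, by
\[
\mathcal R(P)=\lim_{M\to\infty}\limsup_{n\to\infty}E_P\min\Big\{M,\,n\Big(\frac{\hat\alpha}{\alpha}-1\Big)^2\Big\},
\qquad
R_\rho=\inf\sup_{P\in\mathcal M_\rho}\mathcal R(P),
\]
where the infimum is over schemes and sequences of estimators. If $\sqrt n(\hat\alpha/\alpha-1)$ converges in law to $N(0,v)$, then $\mathcal R(P)=v$. A lower bound for $\mathcal R$ also bounds the upper limit of the normalized mean squared error. We write
\[
L=\log\frac ba,\qquad \ell=\frac{L}{\log\log L},\qquad d=\max(1,b\delta),\qquad h(u)=\frac{e^{2u}-1}{u^2}.
\]
The function $h$ increases on $[1,\infty)$, and $h(0.8)<6.18$.

We begin with three benchmarks. Up to end terms, the estimator of \citet{SL} is $g^{-1}(T_n/V_n)$, where $T_n=n^{-1}\sum Y_{k-1}Y_k$ and $V_n=n^{-1}\sum Y_{k-1}^2$.

\bigskip\noindent
{\bf Proposition 1.} {\it
\begin{enumerate}
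\item[(i)] For every $a$, $R_0\le8\sinh^2(b\delta)/(b\delta)^2$, where the right side is $8$ if $\delta=0$.
\item[(ii)] Under Brownian noise and any renewal scheme, the moment estimator has risk
\[
\frac{1+2g(2\alpha)-3g^2(\alpha)}{\alpha^2g'(\alpha)^2}.
\]
Its maximum over $[a,b]$ is at least $4L^2/\pi^2$.
\item[(iii)] Under any renewal scheme, the sandwich formula for the relative variance of least squares with weight $w(\Delta)$,
\[
E[w^2(\Delta)(1-e^{-2\alpha\Delta})]\big/\big(E[w(\Delta)\alpha\Delta e^{-\alpha\Delta}]\big)^2,
\]
is at least $24L/\pi^2$ for some $\alpha\in[a,b]$, even if $w$ depends on $\alpha$.
\end{enumerate}}

The numerator in (ii) exceeds the one stated by \citet{SL} by $g(2\alpha)-g^2(\alpha)$. This term comes from the variance of the conditional mean of $T_n$ given the times, which their calculation omits. The lower bound holds with either numerator.

To do better than (iii) we use the stationary law. Consider a renewal scheme with values $s_0,\dots,s_N$ and positive probabilities $p_0,\dots,p_N$, and put $u_j=\alpha s_j$. Let $\phi$ be the characteristic function of $X_0$, and let $\phi_j$ be that of $\varepsilon_k$ given $\Delta_k=s_j$. Both laws are infinitely divisible, so these functions have no zeros. With $\Psi(z)=-\alpha^{-1}\log|E e^{izZ_1}|$, we have
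\begin{equation}\label{cf}
\phi(\xi)=\phi_j(\xi)\,\phi(e^{-u_j}\xi),\qquad -\log|\phi(\xi)|=\int_0^\xi\Psi(z)\frac{dz}z .
\end{equation}
Let $\mathbb E_j$ denote the average over those $k\le n$ with $\Delta_k=s_j$. For a trial value $\alpha'$, put
\[
\varepsilon_k(\alpha')=Y_k-e^{-\alpha'\Delta_k}Y_{k-1},\quad
\hat\phi_j(\xi;\alpha')=\mathbb E_je^{i\xi\varepsilon_k(\alpha')},\quad
\hat\phi(\xi)=\frac1n\sum_{k=1}^ne^{i\xi Y_k}.
\]
We use estimating functions of two types,
\begin{eqnarray}
U(\alpha')&=&\mathrm{Im}\big\{\mathbb E_j[Y_{k-1}e^{i\xi\varepsilon_k(\alpha')}]\big/\hat\phi_j(\xi;\alpha')\big\},\label{UA}\\
U(\alpha')&=&\sum_{j\in A}\log\big|\hat\phi_j(\xi_j;\alpha')\,\hat\phi(e^{-\alpha's_j}\xi_j)\big/\hat\phi(\xi_j)\big|,\label{UB}
\end{eqnarray}
where $A$ is a nonempty set of indices and the frequencies are positive. Each gives an estimator $\tilde\alpha-U(\tilde\alpha)/U'(\tilde\alpha)$, based on the pilot
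\[
\tilde\alpha=-s_0^{-1}\log\big(\mathbb E_0[Y_{k-1}Y_k]/\mathbb E_0[Y_{k-1}^2]\big).
\]
We shall see that the risks of these estimators are at most, respectively,
\begin{eqnarray}
v&=&\frac{e^{2u_j}\{|\phi_j(\xi)|^{-2}-1\}}{p_j\,\eta\,\xi^2u_j^2},\label{vA}\\
v&=&\frac{\big[(\sum_{A}q_j/p_j)_+^{1/2}+\sum_{A}\{\gamma(\zeta_j)+\gamma(\xi_j)\}\big]^2}{\big[\sum_{A}u_j\Psi(\zeta_j)\big]^2}.\label{vB}
\end{eqnarray}
Here $v=\infty$ if the denominator vanishes, and
\[
\zeta_j=e^{-u_j}\xi_j,\qquad q_j=\frac{1+|\phi_j(2\xi_j)|}{2|\phi_j(\xi_j)|^2}-1,\qquad
\gamma(z)^2=\frac{2z\sqrt\eta}{|\phi(z)|^2\{1-g(\alpha)\}} .
\]

Good frequencies depend on the noise, so the data must choose them. Enumerate the estimators with rational frequencies as $\hat\alpha_1,\hat\alpha_2,\dots$, with bounds $v_1,v_2,\dots$. By (\ref{cf}), $v_m$ is a function of $\alpha,\eta,\phi,\phi'$. Substituting $\tilde\alpha,V_n,\hat\phi,\hat\phi'$ gives an estimate $\hat v_m$. For a constant $v^*$, let $\lambda_m=\min\{1,(v^*+1-\hat v_m)_+\}$ and
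\begin{equation}\label{est}
\hat\alpha=\tilde\alpha+\sum_{m=1}^n\Big\{\lambda_m\prod_{l<m}(1-\lambda_l)\Big\}(\hat\alpha_m-\tilde\alpha).
\end{equation}
An undefined estimator of $\alpha$ is set to $a$, and an undefined $\hat v_m$ to $\infty$.

\section{Lower bound for distribution free estimators}

Consider a family of models with drift $\alpha=\alpha_0e^\theta$, $0\le\theta\le\theta_0$. Call it \emph{regular} if its stationary and transition densities are positive and continuously differentiable in $\theta$, their scores have mean zero, and the stationary density has bounded Fisher information. Let $I(t)$ be the information on $\theta$ in a transition of length $t$, averaged over the stationary starting point. Give $\theta$ the prior density $(2/\theta_0)\sin^2(\pi\theta/\theta_0)$, give $\alpha_0$ any independent prior, and let $\bar I(t)$ be the prior mean of $I(t)$. The following is a truncated version of the van Trees inequality \citep{GL}.

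\bigskip\noindent
{\bf Proposition 2.} {\it If a scheme and an estimator have risk at most $\mathcal R^*\in(0,\infty)$ on a regular family, then}
\[
\liminf_{n\to\infty}\frac1n\sum_{k=1}^nE[\bar I(\Delta_k)]\ge\frac1{\mathcal R^*}.
\]

The next proposition supplies the least favourable family. Along it the drift changes, while the Brownian coefficient and every moment of the stationary law stay fixed.

\bigskip\noindent
{\bf Proposition 3.} {\it Fix $\beta\in(0,1]$. There are positive constants $\theta_0,c_0,C$, depending only on $\beta$, with the following property. Let $L$ be large and $\tau=c_0\lceil\log L\rceil^{-1-\beta}$. There is a regular family, defined for all $\alpha_0>0$, for which $I(t)\le I^*(\alpha t)$, where
\[
I^*(u)=\begin{cases}
Cu/\tau,&u\le\tau,\\
\frac12(1+\beta)^4+C\big(u+\sqrt{\tau/u}\,\big),&\tau<u\le1,\\
Ce^{-u}+2/L,&u>1.
\end{cases}
\]
Each noise in the family is a Brownian motion plus a symmetric compound Poisson process with all moments finite. The jumps carry at most the fraction $\beta$ of its variance.}

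\bigskip
Thus a spacing is informative only for drifts in a window of logarithmic length about $\log\log L$, and its information there is at most about $1/2$. Averaging over the drift gives the main result.

\bigskip\noindent
{\bf Theorem 1.} {\it Fix $\rho\in(0,1]$. As $L\to\infty$, uniformly in $a>0$ and $\delta\ge0$,
\[
R_\rho\ge(1-o(1))\{2\ell+h(d)\}.
\]
This remains true if the jump part of the noise is required to be symmetric and compound Poisson (possibly zero), with all moments finite.}

\section{Optimal sampling scheme}

We first record the behaviour of the estimator (\ref{est}).

\bigskip\noindent
{\bf Proposition 4.} {\it Take a renewal scheme with finitely many values and a model in $\mathcal M_1$ for which $\inf_mv_m<v^*$. Then $\sqrt n(\hat\alpha/\alpha-1)$ converges in law to a centred normal variable with variance at most $v^*+1$.}

\bigskip
Fix $x>0$. Let $c=(\cosh2x-1)/x^2$ if $\rho<1$, and $c=h(x)$ if $\rho=1$. Put
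\[
N=\lceil L\rceil,\qquad J=\lfloor\log\log L-2\log\log\log L\rfloor .
\]
For $0\le j\le N$, take the spacing $s_j=de^j/b\ge\delta$ with probability $p_j=w_j/W$, where $W=\sum_jw_j$ and
\begin{equation}\label{design}
w_j=1+J^2\,1_{\{j\le J\}}+\sqrt L\,1_{\{j=N\}}+\frac{Jh(d)}c\,1_{\{j=0\}} .
\end{equation}
The first term spreads the spacings evenly on the logarithmic scale. The third provides long spacings, from which the stationary law is learnt. The other two protect the largest drifts, for which short spacings may be forbidden.

\bigskip\noindent
{\bf Theorem 2.} {\it Fix $\rho\in(0,1]$ and $x>0$, and let $L\to\infty$. Under the scheme (\ref{design}), the estimator (\ref{est}) with a suitable constant $v^*$ has maximum risk over $\mathcal M_\rho$ at most $(1+o(1))\{c\ell+h(d)\}$. Consequently,
\begin{enumerate}
\item for $0<\rho<1$,
\[
R_\rho=(1+o(1))\left\{\frac{2L}{\log\log L}+\frac{e^{2d}-1}{d^2}\right\};
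\]
\item for $\rho=1$,
\[
(1-o(1))\{2\ell+h(d)\}\le R_1\le(1+o(1))\{6.18\,\ell+h(d)\}.
\]
\end{enumerate}
All the $o(1)$ terms are uniform in $a>0$ and $\delta\ge0$.}

\bigskip
The iterated logarithm can be explained as follows. A spacing with $\alpha\Delta=u<1$ measures the noise at frequencies where, for nearly Gaussian noise, $|\phi|$ is about $e^{-C/u}$. The identity (\ref{cf}) turns this measurement into information on $\alpha$ only if such values of $\phi$ can be estimated well. The long spacings can gain a power of $L$ in accuracy, which suffices down to $u$ of order $1/\log L$.

Theorem~2 also locates the point at which the minimum separation starts to matter. It has no first order effect when $b\delta\le\frac12\log L$. It dominates the risk when $b\delta\ge c'\log L$ for a fixed $c'>\frac12$.

\section{Conclusion}

For a wide drift interval and bounded $b\delta$, the largest relative variance of the moment estimator is at least of order $L^2$ under every renewal scheme. A distribution free procedure can reduce this to order $L/\log\log L$ and no further, although a bounded value is possible for Brownian noise. The exact constant for $\rho=1$ remains open.

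The estimator (\ref{est}) serves to show that the lower bound is sharp. Its gain over order $L$ grows extremely slowly, and its convergence in $n$ is proved for each fixed model, not uniformly. The results count samples and put no limit on the total time span. They do not cover sampling times chosen from earlier observations, as in \citet{JH}.

\section{Appendix}

{\bf Proof of Proposition 1.}\\
{\it Part (i)}. Alternate a fixed positive spacing $s\ge\delta$ with the spacing $n$. The Kullback-Leibler divergence of the resulting pairs from independent pairs is $O(ne^{-2\alpha n})$, so they may be treated as independent. The difference and the sum within a pair are independent normal variables with variance ratio $\tanh(u/2)$, where $u=\alpha s$. The logarithm of the ratio of their sums of squares has asymptotic variance $8/n$. The derivative of $\log\tanh(u/2)$ in $\log u$ is $u/\sinh u$, so inversion gives risk $8\sinh^2u/u^2$. This increases in $u$. Let $s\downarrow\delta$.

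\noindent
{\it Part (ii)}. The statistic $T_n-g(\alpha)V_n$ is the average of the stationary ergodic martingale differences
\[
Y_{k-1}\varepsilon_k+\{e^{-\alpha\Delta_k}-g(\alpha)\}Y_{k-1}^2 .
\]
Their variance is $\eta^2\{1-g(2\alpha)\}+3\eta^2\{g(2\alpha)-g^2(\alpha)\}$. Stationary ergodic martingale differences with finite variance obey the central limit theorem \citep{Bil}, and the delta method gives the formula. Its numerator is at least $1-g^2(\alpha)$. Hence the maximum risk $\mathcal R^*$ satisfies
\[
\frac L{\sqrt{\mathcal R^*}}\le\int_a^b\frac{|g'(\alpha)|}{\sqrt{1-g^2(\alpha)}}\,d\alpha\le\frac\pi2 .
\]

\noindent
{\it Part (iii)}. By the Cauchy-Schwarz inequality, the ratio is at least $1/E[1/h(\alpha\Delta)]$. Moreover,
\[
\int_a^bE\Big[\frac1{h(\alpha\Delta)}\Big]\frac{d\alpha}\alpha\le\int_0^\infty\frac{u\,du}{e^{2u}-1}=\frac{\pi^2}{24}.
\]
\hfill$\Box$

\bigskip\noindent
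{\bf Proof of Proposition 2.}
Let $n>M>\mathcal R^*$ and $D_n=\sqrt n(\hat\alpha/\alpha-1)$, and let $f$ be truncation at $\pm\sqrt M$. Expectations here include the prior. Put $B_n=E[f(D_n)^2]$. Since $f$ is bounded, Fatou's lemma gives $\limsup B_n\le\mathcal R^*$.

Let $S_n$ be the $\theta$-derivative of the logarithm of the joint density of $\theta$ and the observations, given $\alpha_0$ and the times. The successive scores are orthogonal, so
\[
E[S_n^2]=\sum_{k=1}^nE[\bar I(\Delta_k)]+O(1).
\]
We have $\partial_\theta D_n=-(\sqrt n+D_n)$. Integration by parts in $\theta$ and Markov's inequality give
\[
E[f(D_n)S_n]=E\big[(\sqrt n+D_n)1_{\{D_n^2<M\}}\big]\ge(\sqrt n-\sqrt M)(1-B_n/M).
\]
By the Cauchy-Schwarz inequality, $\liminf n^{-1}E[S_n^2]\ge(1-\mathcal R^*/M)^2/\mathcal R^*$. Let $M\to\infty$.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Proposition 3.} All constants depend only on $\beta$.

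\noindent
{\it Step 1: the family}. Choose an even compactly supported function $\chi$, equal to $1$ near $0$, with $|\chi^{(k)}|\le C^{k+1}(k!)^{1+\beta/2}$ for all $k$. Such Gevrey cutoffs exist \citep[Sections 1.3--1.4]{Hor}. Let $\omega$ be the real even function with Fourier transform $-\xi^2\chi(\xi)/2$. Differentiation at $\xi=0$ gives
\begin{equation}\label{mom}
\int y^2\omega(y)\,dy=1,\qquad\int y^k\omega(y)\,dy=0\quad(k\ge3).
\end{equation}
Integration by parts gives $|y^k\omega(y)|\le C^{k+1}(k!)^{1+\beta/2}$. Optimizing in $k$, we obtain $|\omega|\le C\mu$, where $\mu(y)=c_1\exp(-c_2|y|^{2/(2+\beta)})$ and $c_1$ is chosen so that $\int y^2\mu=\beta/2$. In particular,
\begin{equation}\label{abs}
\int|y|^K|\omega(y)|\,dy\le(CK^{1+\beta/2})^K\qquad(K\ge1).
\end{equation}
For a function $f$, put $f_\tau(y)=\tau^{-3/2}f(y/\sqrt\tau)$. This multiplies its $k$th moment by $\tau^{k/2-1}$.

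Let $X^\theta$ be the OU process with drift $1$ whose noise has Brownian variance $e^{-\theta}$ and L\'evy density
\[
\nu_\theta=\mu_\tau+(1-e^{-\theta})\,\omega_\tau .
\]
Choose $\theta_0$ so small that $e^{\theta_0}\le1+\beta$ and $\mu_\tau/2\le\nu_\theta\le2\mu_\tau$ for $0\le\theta\le\theta_0$. The noise has total variance $1+\beta/2$, of which at most $\beta$ is due to jumps. The family is $X_t=X^\theta_{\alpha t}$ with $\alpha=\alpha_0e^\theta$.

Put $u=\alpha t$ and $\bar u=\min(u,1)$. Given $X_0=x_0$, the law of $X_t$ is infinitely divisible, with mean, Gaussian variance and L\'evy density
\[
m=x_0e^{-u},\qquad V=\tfrac12e^{-\theta}(1-e^{-2u})\asymp\bar u,\qquad
\kappa(y)=\int_0^ue^s\nu_\theta(e^sy)\,ds .
\]
The stationary law is the case $u=\infty$. The Gaussian component makes the densities positive and, by Fourier inversion, continuously differentiable in $\theta$. Since $\partial_\theta u=u$, the derivative of $(m,V,\kappa)$ is $(m_1,V_1,\kappa_1)+(0,V_2,\kappa_2)$, where
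\begin{gather*}
m_1=-x_0ue^{-u},\qquad V_1=e^{-\theta}ue^{-2u},\qquad\kappa_1(y)=ue^u\nu_\theta(e^uy),\\
V_2=-V,\qquad\kappa_2(y)=e^{-\theta}\int_0^ue^s\omega_\tau(e^sy)\,ds .
\end{gather*}
For the stationary law only the second triple occurs. We have
\begin{equation}\label{dom}
\kappa_1\le C(u/\bar u)\kappa,\qquad|\kappa_2|\le C\kappa,\qquad E[m_1^2]/V\le Cu^2e^{-2u}/\bar u .
\end{equation}
For the first inequality, restrict the integral defining $\kappa$ to $[u-\bar u,u]$ and use that $\mu$ decreases in $|y|$.

\medskip\noindent
{\it Step 2: a bound for scores}. Represent the law as that of $Y=m+\sqrt VG+\int y\,\tilde\Pi(dy)$. Here $G$ is standard normal and $\tilde\Pi$ is an independent compensated Poisson measure with intensity $\kappa$. For a triple $(m',V',\kappa')$ with $\kappa'$ even and $\int y^2|\kappa'|<\infty$, define its score to be the square integrable function $S$ of $Y$ satisfying
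\begin{equation}\label{score}
E[Se^{i\xi Y}]=\Big\{i\xi m'-\tfrac12V'\xi^2+\int(\cos\xi y-1)\kappa'(y)\,dy\Big\}E[e^{i\xi Y}]
\end{equation}
for all $\xi$. When it exists, it is unique, centred and linear in the triple. For the derivative of $(m,V,\kappa)$ it is the usual score, by Fourier inversion.

We claim that for any $r\ge0$ the score exists and satisfies
\begin{equation}\label{sb}
E[S^2]\le\frac{m'^2}V+\sum_{k\ge2}\frac{a_k^2}{k!}+\int_{|y|>r}\frac{\kappa'^2}\kappa ,
\end{equation}
provided the right side is finite, where
\[
a_k=V^{-k/2}\Big\{V'1_{\{k=2\}}+\int_{|y|\le r}y^k\kappa'(y)\,dy\Big\}.
\]
To see this, let $H_k$ be the monic Hermite polynomials and put
\[
S_0=\frac{m'G}{\sqrt V}+\sum_{k\ge2}\frac{a_k}{k!}H_k(G)+\int_{|y|>r}\frac{\kappa'}\kappa\,d\tilde\Pi .
\]
By orthogonality, $E[S_0^2]$ is the right side of (\ref{sb}). Gaussian integration by parts and the Mecke formula give
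\begin{gather*}
E[H_k(G)e^{i\xi Y}]=(i\xi\sqrt V)^kE[e^{i\xi Y}],\\
E\Big[e^{i\xi Y}\int f\,d\tilde\Pi\Big]=E[e^{i\xi Y}]\int(e^{i\xi y}-1)f(y)\kappa(y)\,dy .
\end{gather*}
Thus $S_0$ satisfies (\ref{score}), and $S=E[S_0\mid Y]$ proves the claim.

\medskip\noindent
{\it Step 3: short spacings}. Let $u\le\tau$. Apply (\ref{sb}) to the whole derivative with $r=0$. Here $a_2=2u/(e^{2u}-1)-1=O(u)$, the other $a_k$ vanish, and $\int\kappa\le Cu/\tau$. By (\ref{dom}), $I(t)\le Cu/\tau$.

For $u>\tau$, let $I_1$ and $I_2$ be the mean squares of the scores of the two triples, averaged over $x_0$. Then $I(t)\le(\sqrt{I_1}+\sqrt{I_2})^2$.

\medskip\noindent
{\it Step 4: the first triple}. Take $r=\sqrt V$. Since $\kappa_1\ge0$,
\[
0\le a_2\le\frac{(1+\beta/2)ue^{-2u}}V\le(1+\beta)^2\frac{2u}{e^{2u}-1}.
\]
The odd $a_k$ vanish. For $k\ge4$,
\[
|a_k|\le V^{-2}\int y^4\kappa_1\le C\tau ue^{-4u}/\bar u^2 .
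\]
By (\ref{dom}), the last term of (\ref{sb}) is at most $C(u/\bar u)V^{-2}\int y^4\kappa_1$. Therefore
\[
I_1\le\tfrac12(1+\beta)^4+C(u+\tau/u)\quad(\tau<u\le1),\qquad I_1\le Ce^{-u}\quad(u>1).
\]

\medskip\noindent
{\it Step 5: the second triple}. For an integer $K\ge4$, take $r=\sqrt{KV}$. By (\ref{abs}),
\begin{equation}\label{Q}
Q:=r^{-K}\int|y|^K|\kappa_2|\le\frac{\bar u}\tau\Big(\frac{C_1\tau K^{1+\beta}}{\bar u}\Big)^{K/2},
\end{equation}
where $C_1\ge1$ does not depend on $\tau$ or $K$. By (\ref{mom}), $V_2+\int y^2\kappa_2=0$ and $\int y^k\kappa_2=0$ for $k\ge3$. For $2\le k\le K$ this gives
\[
V^{k/2}|a_k|=\Big|\int_{|y|>r}y^k\kappa_2\Big|\le r^kQ .
\]
For $k>K$ the bound $V^{k/2}|a_k|\le r^kQ$ follows directly from the definition of $a_k$. So $a_k^2\le K^kQ^2$ for all $k$. Together with (\ref{dom}) and (\ref{sb}), this yields $I_2\le e^KQ^2+CQ$.

For $\tau<u\le1$, take $K=4$ to obtain $I_2\le C\tau/u$. For $1<u\le\infty$, take $K=\lceil\log L\rceil$ and $c_0=e^{-4}/C_1$. Then (\ref{Q}) gives $Q\le e^{-2K}/\tau$, and hence $I_2\le1/L$ for large $L$. The case $u=\infty$ completes the proof of regularity. Combining these bounds with Step~4 gives $I^*$.
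\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 1.}
Let a scheme and an estimator have maximum risk at most $\mathcal R^*<\infty$. Fix $\beta\in(0,\rho]$. In the family of Proposition~3, let $\log\alpha_0$ be uniform on $[\log a,\log(b/L^2)-\theta_0]$. This interval has length $L'\sim L$. The prior mean information satisfies
\[
\bar I_1(t)\le\frac1{L'}\int_{at}^{bt/L^2}I^*(u)\frac{du}u\le\frac{\frac12(1+\beta)^4\log(1/\tau)+C}{L'} .
\]
With $A_1=2\ell/(1+\beta)^5$, we get $A_1\bar I_1(t)\le1+o(1)$ uniformly in $t$. If $d\le L$ and $t\le2\delta$, the upper limit of integration is at most $2/L$, so that $A_1\bar I_1(t)\le C/(L\tau)=o(1)$.

Suppose now that $h(d)>\sqrt L$, so that $d=b\delta\to\infty$. Take the Gaussian family with fixed $\eta$, $\alpha_0=be^{-1/d^2}$ and $\theta_0=1/d^2$. It is regular, and its information at $u=\alpha t$ is
\[
\frac{u^2}{e^{2u}-1}+\frac{2u^2}{(e^{2u}-1)^2}=\frac{\coth u}{h(u)} .
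\]
Here $u\ge(d-1/d)t/\delta$. Its prior mean $\bar I_2$ therefore satisfies $h(d)\bar I_2(t)\le1+o(1)$ for $t\ge\delta$, and $h(d)\bar I_2(t)=o(1)$ for $t\ge2\delta$.

If $h(d)>\sqrt L$ and $d\le L$, it follows that
\[
A_1\bar I_1(t)+h(d)\bar I_2(t)\le1+o(1)\qquad\text{for all }t\ge\delta .
\]
Apply Proposition~2 to both families and add, with weights $A_1$ and $h(d)$. This gives $\mathcal R^*\ge(1-o(1))\{A_1+h(d)\}$. If $h(d)\le\sqrt L$, then $h(d)=o(A_1)$ and the first family alone gives the same conclusion. If $d>L$, then $A_1=o(h(d))$ and the second family suffices. Finally let $\beta\downarrow0$.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Proposition 4.}
Extend the independent, identically distributed pairs $(\Delta_k,\varepsilon_k)$ to $k\in\mathbb Z$. By (\ref{ar}), $Y_k$ is a fixed function of their past, so all sequences below are stationary and ergodic. The martingale differences $Y_{k-1}\varepsilon_k1_{\{\Delta_k=s_0\}}$ have finite variance. Hence $\tilde\alpha-\alpha=O_P(n^{-1/2})$.

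\medskip\noindent
{\it Step 1: linearization}. The summands of the averages in $U$ and $U'$ are continuous in $\alpha'$ and locally dominated by $C(1+Y_{k-1}^2+Y_k^2)$. These averages therefore converge locally uniformly to continuous limits, as do $\hat\phi$ and $\hat\phi'$. Because $E[Y_{k-1}]=0$, the $\alpha'$-derivative of $\hat\phi_j(\xi;\alpha')$ at $\alpha$ tends to zero. Using (\ref{cf}), we find that $\alpha U'(\alpha)\to D$, where
\[
D=\eta\xi u_je^{-u_j}\ \text{ for (\ref{UA})},\qquad D=\sum_Au_j\Psi(\zeta_j)\ \text{ for (\ref{UB})}.
\]
If $D\ne0$, the mean value theorem shows that the relative error of the corresponding estimator is $-U(\alpha)/\{D+o_P(1)\}+o_P(n^{-1/2})$.

\medskip\noindent
{\it Step 2: the function (\ref{UA})}. At $\alpha$, the numerator tends to zero and $\hat\phi_j-\phi_j=O_P(n^{-1/2})$. Thus
\[
U(\alpha)=\frac1{np_j}\sum_k1_{\{\Delta_k=s_j\}}Y_{k-1}\,\mathrm{Im}\frac{e^{i\xi\varepsilon_k}}{\phi_j(\xi)}+o_P(n^{-1/2}).
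\]
The summands are martingale differences with variance at most $p_j\eta\{|\phi_j(\xi)|^{-2}-1\}$. This gives (\ref{vA}).

\medskip\noindent
{\it Step 3: the function (\ref{UB})}. Put $f_z(y)=\mathrm{Re}\{e^{izy}/\phi(z)\}-1$. By (\ref{cf}), up to $o_P(n^{-1/2})$,
\[
U(\alpha)=\frac1n\sum_k\sum_{j\in A}\Big[\frac{1_{\{\Delta_k=s_j\}}}{p_j}\Big\{\mathrm{Re}\frac{e^{i\xi_j\varepsilon_k}}{\phi_j(\xi_j)}-1\Big\}+f_{\zeta_j}(Y_k)-f_{\xi_j}(Y_k)\Big].
\]
The first terms are martingale differences, orthogonal for different $j$. The double angle formula bounds their variances by $q_j/p_j$.

The transition operator $\mathcal P$ of $(Y_k)$ multiplies Lipschitz constants by at most $g(\alpha)<1$. So $F=\sum_{l\ge0}\mathcal P^lf_z$ is centred and has Lipschitz constant at most $z/[|\phi(z)|\{1-g(\alpha)\}]$. Also
\[
\sum_kf_z(Y_k)=\sum_k\{F(Y_k)-\mathcal PF(Y_{k-1})\}+O_P(1).
\]
The martingale differences on the right have variance
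\[
2E[f_zF]-E[f_z^2]\le2\|f_z\|_2\|F\|_2\le\gamma(z)^2 ,
\]
because $\|f_z\|_2\le1/|\phi(z)|$ and $\|F\|_2\le\sqrt\eta\,\mathrm{Lip}(F)$. The same argument for imaginary parts gives $\hat\phi(z)-\phi(z)=O_P(n^{-1/2})$, which justifies the expansion of $U(\alpha)$. Minkowski's inequality now gives (\ref{vB}).

\medskip\noindent
{\it Step 4: the combination}. By the martingale central limit theorem, any finitely many $\hat\alpha_m$ with $v_m<\infty$ are jointly asymptotically normal, with relative variances at most $v_m$. By Step~1, $\hat v_m\to v_m$ in probability, also when $v_m=\infty$.

Choose $m_0$ with $v_{m_0}<v^*$. With probability tending to one, $\lambda_{m_0}=1$, and then (\ref{est}) is a convex combination of $\hat\alpha_1,\dots,\hat\alpha_{m_0}$. Those with $v_m>v^*+1$ have weight zero with probability tending to one. The other weights converge in probability to constants. Slutsky's lemma and Minkowski's inequality complete the proof.
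\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 2.}
We have $J\sim\log\log L$ and $W=(1+o(1))L+Jh(d)/c$. Hence $cW/J\sim c\ell+h(d)$. We show that
\begin{equation}\label{goal}
\sup_{P\in\mathcal M_\rho}\inf_mv_m\le(1+o(1))\,cW/J .
\end{equation}
The first assertion then follows from Proposition~4, with $v^*$ equal to one plus the left side. The bounds (\ref{vA}) and (\ref{vB}) are continuous in the frequencies, so real frequencies may be used. All constants and $o(1)$ terms below are uniform once $x$ and $\rho$ are fixed.

The L\'evy-Khintchine formula gives
\begin{equation}\label{psi}
(1-\rho)\eta z^2\le\Psi(z)\le\eta z^2 .
\end{equation}
It also shows that the even function $\sqrt\Psi$ is subadditive. Thus $\sqrt\Psi$ is Lipschitz with constant $\sqrt\eta$.

\medskip\noindent
{\it Case 1: $u_0>e^{-J}$}. As $\xi\to0$, (\ref{vA}) tends to $h(u_j)/p_j$. If $u_0>1$, then $u_0\le d$ gives $h(u_0)/p_0\le cW/J$. Otherwise some $j\le J$ has $u_j\in[e^{-1},1]$, and $h(u_j)/p_j\le CW/J^2$.

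\medskip
In the remaining cases $u_0\le e^{-J}$. Since $u_N\ge1$, the set
\[
A=\{j:e^{-J}\le u_j\le J^{-4}\}
\]
has $|A|=J-O(\log J)$ elements. For $j\in A$, put $z_j=J/(u_j\sqrt\eta)$.

\medskip\noindent
{\it Case 2: for some $j\in A$, $u_j\Psi\le x$ on $[0,z_j]$}. By (\ref{cf}), $|\phi_j(z_j)|\ge e^{-x}$. With $\xi=z_j$, the bound (\ref{vA}) is at most $e^2(e^{2x}-1)W/J^2$.

\medskip\noindent
{\it Case 3: no such $j$ exists}. For each $j\in A$, let $\zeta_j<z_j$ be the smallest positive solution of $u_j\Psi(\zeta_j)=x$. Use (\ref{UB}) with $\xi_j=e^{u_j}\zeta_j$. The denominator of (\ref{vB}) is then $x^2|A|^2$. On $[\zeta_j,\xi_j]$,
\[
\big|\sqrt{u_j\Psi}-\sqrt x\,\big|\le\sqrt{u_j\eta}\cdot2u_jz_j=2J\sqrt{u_j}\le2/J .
\]
Thus $x_j:=-\log|\phi_j(\xi_j)|=x+o(1)$, and $u_j\Psi\le2x$ on $[0,\xi_j]$ for large $L$.

We first bound the terms $\gamma$. For $0<z\le\xi_j$ we have $z\sqrt\eta\le2Je^J$. Splitting the integral in (\ref{cf}) at $\eta^{-1/2}$ and using (\ref{psi}), we obtain
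\[
-\log|\phi(z)|\le\tfrac12+2xe^J\log(2Je^J)=o(\log L),
\]
by the choice of $J$. Moreover $1-g(\alpha)\ge p_N(1-e^{-1})\ge\sqrt L/(2W)$. Hence $\gamma(z)^2\le WL^{-1/2+o(1)}$, and
\begin{equation}\label{gam}
\sum_A\{\gamma(\zeta_j)+\gamma(\xi_j)\}=o(\sqrt W).
\end{equation}

We next show that
\begin{equation}\label{qs}
\sum_Aq_j\le(1+o(1))\,cx^2|A| .
\end{equation}
For $\rho=1$ this follows from $q_j\le e^{2x_j}-1$. For $\rho<1$, put
\[
\vartheta_j=4x_j+\log|\phi_j(2\xi_j)|=\int_{\zeta_j}^{\xi_j}\{4\Psi(z)-\Psi(2z)\}\frac{dz}z .
\]
Since $4\Psi(z)-\Psi(2z)=2\alpha^{-1}\int(1-\cos zy)^2\nu(dy)$, we have $0\le\vartheta_j\le4x_j$. By (\ref{psi}), $\xi_j^2\le2x/\{(1-\rho)\eta u_j\}$. The $u_j$ form a geometric sequence with ratio $e$, so
\[
\sum_A\vartheta_j\le\frac C\alpha\int\sum_A\min\Big(u_j,\frac{y^4}{\eta^2u_j}\Big)\nu(dy)
\le\frac{4C}{\alpha\eta}\int y^2\nu(dy)\le8C .
\]
Now (\ref{qs}) follows from
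\[
q_j=\tfrac12e^{2x_j}(1+e^{-4x_j+\vartheta_j})-1\le\cosh2x_j-1+\tfrac12e^{2x_j}\vartheta_j .
\]
Since $p_j\ge1/W$, (\ref{gam}) and (\ref{qs}) bound (\ref{vB}) by $(1+o(1))cW/|A|$. This proves (\ref{goal}).

For $\rho<1$, let $x\downarrow0$ after $L\to\infty$, so that $c\to2$. For $\rho=1$, take $x=0.8$. Theorem~1 supplies the lower bounds.
\hfill$\Box$

\end{document}
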